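# Inner versus outer approximations of coherent lower probabilities: a linear bound of optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a coherent lower probability on a space with $n$ elements that is to be replaced by a $k$-monotone one, $2\le k\le\infty$, and we measure the error by the largest difference over events. We prove that the error of the best inner approximation is at most $4(n-1)$ times that of the best outer approximation, and at most $8n-6$ times that of the best unconstrained approximation. For every $k$, the linear order cannot be improved. In the opposite direction, the best outer approximation by a belief function can be worse than the best inner one by a factor of order $2^n/n^{3/2}$. Finally, we show that a 2-monotone outer approximation with error $\varepsilon$ on events has error at most $4(n-1)\varepsilon$ on gambles with values in $[0,1]$, and that for infinitely many $n$ this factor cannot be reduced below $n/(3\log_2 n)$.

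**Keywords** Coherent lower probabilities · 2-Monotone capacities · Belief functions · Nucleolus · Decision making

## 1 Introduction

Since the work of Choquet (1953) and Shapley (1971), 2-monotonicity has been the standard condition under which a set of probability measures is easy to handle: its extreme points are explicit, and its lower expectations are Choquet integrals. The coherent lower probabilities of Walley (1991) need not satisfy it. This has motivated the search for nearby models that are 2-monotone or, more restrictively, belief functions.

Two kinds of transformation have been proposed. *Outer* approximations enlarge the credal set (Bronevich & Augustin, 2009; Montes et al., 2018, 2019). *Inner* approximations shrink it, and were studied systematically by Miranda, Montes and Presa (2023). These authors computed them by linear and quadratic programming, found that their qualitative properties largely mirror those of outer approximations, and bounded their effect on a decision problem. Among the open problems, they proposed a deeper comparison between the original and the transformed model.

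Behind this lies a basic question: how much accuracy is given up by requiring the approximation to be inner? There is reason to fear that it may be a great deal. A credal set can be very close to a 2-monotone one and still be thin, or even flat, in many directions, and it is not clear that a large 2-monotone set fits inside it. A polyhedral argument shows that the ratio between the best inner error and the best unconstrained error is bounded for each $n$, but gives no useful estimate.

We determine the order of this ratio. With the error measured as the largest difference over events, our results are the following.

- For every $k\in\{2,3,\dots,\infty\}$, a $k$-monotone outer approximation with error $\varepsilon$ can be converted into a $k$-monotone inner approximation with error at most $4(n-1)\varepsilon$. Starting from an arbitrary $k$-monotone approximation, the factor is $8n-6$ (Theorem 3).
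- For every $k$ and all sufficiently large $n$, a factor linear in $n$ is necessary (Theorem 6).
- For belief functions there is no polynomial converse: outer approximations can be exponentially worse than inner ones (Proposition 7).
- The error of any 2-monotone approximation grows by a factor $O(n)$ at most when passing from events to gambles in $[0,1]$, and this is optimal up to a logarithm (Corollary 8 and Proposition 9).

We are not aware of earlier quantitative comparisons between optimal inner and outer approximations. The closest result is Proposition 21 of Miranda et al. (2023), which we recall below. It assumes that a good inner approximation is available, while we prove that one exists. In game theory, it is known that a core element of a nearby supermodular game satisfies the core constraints approximately (see for instance Harris et al., 2026, App. B.1). Here the constraints must hold exactly, and on a whole set of probabilities. Devanur et al. (2013) study a different problem, that of approximating one class of submodular functions by another within a multiplicative factor.

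After introducing some preliminary concepts in Sect. 2, we establish the upper bound in Sect. 3 and its optimality in Sect. 4. Section 5 deals with outer approximations and Sect. 6 with decision making. Some final comments are given in Sect. 7. The proofs are collected in an Appendix.

## 2 Preliminary concepts

Let $\mathcal X$ have $n\ge2$ elements. A *game* is a real function $v$ on the subsets of $\mathcal X$ with $v(\emptyset)=0$. It is *monotone* if $A\subseteq B$ implies $v(A)\le v(B)$. For $k\in\{2,3,\dots,\infty\}$, it is *$k$-monotone* if

$$v\Big(\bigcup_{i=1}^jA_i\Big)\ge\sum_{\emptyset\ne I\subseteq\{1,\dots,j\}}(-1)^{|I|+1}\,v\Big(\bigcap_{i\in I}A_i\Big)$$

for every finite $j\le k$ and all events $A_1,\dots,A_j$. Additive games satisfy these conditions with equality. A game $v$ is *submodular* if $-v$ is 2-monotone. A 2-monotone game is superadditive, and hence it is monotone if it is non-negative.

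A *lower probability* is a monotone game $\underline P$ with $\underline P(\mathcal X)=1$. Its *credal set* $\mathcal M(\underline P)$ consists of the probability measures $P\ge\underline P$, and $\underline P$ is *coherent* if it is the lower envelope of this set. A non-empty set of probability measures defined by lower bounds on events is the credal set of its lower envelope.

We denote by $\mathcal C_k$ the class of $k$-monotone lower probabilities, all of which are coherent. The elements of $\mathcal C_\infty$ are the *belief functions*. They are of the form $\underline Q(A)=\sum_{C\subseteq A}m(C)$, for non-negative masses $m(C)$ on the non-empty events that add up to one. The events with positive mass are called *focal*, and

$$\mathcal M(\underline Q)=\Big\{\sum_Cm(C)P_C\ \Big|\ P_C\text{ a probability measure with }P_C(C)=1\Big\}.\tag{1}$$

A *gamble* is a function $f:\mathcal X\to\mathbb R$. The *natural extension* of a coherent $\underline P$ is $\underline P(f)=\min\{P(f)\mid P\in\mathcal M(\underline P)\}$, where $P(f)$ is the expectation of $f$. If $0\le f\le1$, then

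$$\underline P(f)\ge\int_0^1\underline P(\{f>t\})\,dt,\qquad\text{with equality if }\underline P\in\mathcal C_2.\tag{2}$$

We refer to Walley (1991) and Grabisch (2016) for these facts.

## 3 Inner approximations of lower probabilities

### 3.1 The error of an approximation

A lower probability $\underline Q\in\mathcal C_k$ is an *inner approximation* of $\underline P$ if $\underline Q\ge\underline P$, and an *outer approximation* if $\underline Q\le\underline P$. We compare two models by means of

$$d_\infty(\underline P,\underline Q)=\max_{A\subseteq\mathcal X}|\underline P(A)-\underline Q(A)|.$$

The reason for this choice is the following consequence of Eq. (2).

**Proposition 1** (Miranda et al., 2023, Prop. 21 and footnote 2, where the remark is credited to J. De Bock) *If $\underline Q\in\mathcal C_2$ is an inner approximation of a coherent lower probability $\underline P$, then*

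$$\max_{0\le f\le1}|\underline Q(f)-\underline P(f)|=d_\infty(\underline P,\underline Q).$$

Thus, for an inner approximation, $d_\infty$ is exactly the largest error in the evaluation of an alternative with utilities in $[0,1]$.

**Definition 1** Given a coherent lower probability $\underline P$, let $\delta_k(\underline P)$ be the minimum of $d_\infty(\underline P,\underline Q)$ over $\underline Q\in\mathcal C_k$. Let $\delta_k^{in}(\underline P)$ and $\delta_k^{ou}(\underline P)$ be the minima over the inner and over the outer approximations in $\mathcal C_k$, respectively.

Each of these is the value of a linear programming problem and vanishes exactly when $\underline P\in\mathcal C_k$. Clearly, $\delta_k\le\min\{\delta_k^{in},\delta_k^{ou}\}$.

### 3.2 From an arbitrary approximation to an inner one

We shall modify a given approximation by a single kind of operation, which goes back to Shapley (1971).

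**Definition 2** Let $\sigma=(B_1,\dots,B_m)$ be an ordered partition of $\mathcal X$, and put $L_0=\emptyset$ and $L_j=B_1\cup\dots\cup B_j$. The *face* of a game $v$ determined by $\sigma$ is

$$v^\sigma(A)=\sum_{j=1}^m\Big[v\big((A\cap B_j)\cup L_{j-1}\big)-v(L_{j-1})\Big].$$

When $v\in\mathcal C_2$, this is the lower envelope of the face of $\mathcal M(v)$ on which every $L_j$ receives its lower probability. Faces inherit $k$-monotonicity, which allows us to treat all the classes at once.

**Theorem 2** *Let $\underline P$ be a lower probability, let $v$ be a 2-monotone game with $v(\mathcal X)=1$, and let $\varepsilon>0$. Assume that $\underline P\le v+\varepsilon$ and that some element of $\mathcal M(\underline P)$ dominates $v$. Then there is a convex combination $\underline R$ of at most $n^2$ faces of $v$ such that*

$$\underline P\le\underline R\le v+4(n-1)\varepsilon.$$

*If $v$ is $k$-monotone, then $\underline R\in\mathcal C_k$.*

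The construction has three steps.

1. We choose $P\in\mathcal M(\underline P)$ so that the slacks $P(A)-v(A)$ are lexicographically as large as possible. This is the nucleolus of Schmeidler (1969), constrained to the credal set.
2. We split $\mathcal X$ recursively into blocks. An event with small slack becomes a union of blocks early in the process, when splitting is still cheap.
3. We stop the process at a random level, and average faces of $v$ so as to agree with $P$ on the unions of blocks.

The second step uses the reduced games of Davis and Maschler (1965), studied for convex games by Maschler et al. (1972). It also uses a weak form of the partition formula for the incenter radius (Miranda & Montes, 2023; Miranda et al., 2023, Thm. 16).

The resulting model is not much more complex than $v$. If $v$ is a belief function, then $v^\sigma$ moves the mass of each focal set to its intersection with the last block that it meets. The construction uses at most $2n-1$ different blocks, so $\underline R$ has at most $2n-1$ times as many focal sets as $v$.

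Our main comparison follows from Theorem 2.

**Theorem 3** *For every coherent lower probability $\underline P$ on $n$ elements and every $k\in\{2,3,\dots,\infty\}$,*

$$\delta_k^{in}(\underline P)\le4(n-1)\,\delta_k^{ou}(\underline P)\qquad\text{and}\qquad\delta_k^{in}(\underline P)\le(8n-6)\,\delta_k(\underline P).$$

These bounds are attained within the *non-dominating* inner approximations of Miranda et al. (2023), that is, the pointwise minimal ones. Indeed, among the inner approximations with error $\delta_k^{in}(\underline P)$, it suffices to take one minimising the distance of Baroni and Vicig (2005),

$$d_{\rm BV}(\underline P,\underline Q)=\sum_{A\subseteq\mathcal X}|\underline P(A)-\underline Q(A)|.$$

## 4 Optimality of the bound

### 4.1 Monotonicity of order at least three

For $k\ge3$, a symmetric example shows that the linear factor is necessary.

**Proposition 4** *For every $n\ge4$ there is a coherent lower probability $\underline P$ such that, for all $k\ge3$,*

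$$\delta_k^{in}(\underline P)\ge\frac{n-3}4\,\delta_k^{ou}(\underline P)>0.$$

### 4.2 2-monotonicity

The lower probability used in Proposition 4 is itself 2-monotone, so the case $k=2$ requires another idea. We shall add to a belief function many small assessments, of which no element of its credal set violates more than one. The credal set then hardly changes. In a 2-monotone inner approximation, however, the effects of a linear number of these assessments will be forced to accumulate on a single event. We need the following auxiliary set system.

**Lemma 5** *There is an absolute constant $c_0>0$ with the following property. Every set $U$ of sufficiently large cardinality $W$ has $K\ge W^{1/148}$ subsets $S_1,\dots,S_K$ such that each $S_\alpha$ includes at least $c_0W$ pairwise disjoint non-empty sets, none of which is included in any $S_\beta$ with $\beta\ne\alpha$.*

This is a statement of the type introduced by Ruzsa and Szemerédi (1978); see Fox et al. (2017) for background. The graphs of Fischer et al. (2002) give $K=W^{\Omega(1/\log\log W)}$, which would cost a factor $\log\log n$ below. We borrow their idea of indexing the sets by vectors with small inner products. We combine it with a truncated form of the known phenomenon that symmetric random variables without a mean may add up to a non-zero constant (Chen & Shepp, 1983; for dyadic examples of this kind, see Puccetti et al., 2019).

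**Theorem 6** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, there are a coherent lower probability $\underline P$ on $n$ elements, a belief function $\underline Q$ and $\varepsilon>0$ satisfying:*

(i) *$\underline Q(f)\le\underline P(f)\le\underline Q(f)+\varepsilon$ for every gamble with $0\le f\le1$;*

(ii) *$d_\infty(\underline P,\underline R)\ge cn\varepsilon$ for every 2-monotone inner approximation $\underline R$ of $\underline P$.*

*In particular, $\delta_k^{in}(\underline P)\ge cn\,\delta_k^{ou}(\underline P)\ge cn\,\delta_k(\underline P)>0$ for every $k\in\{2,3,\dots,\infty\}$.*

Hence, for every $k$, the worst-case values of $\delta_k^{in}/\delta_k^{ou}$ and of $\delta_k^{in}/\delta_k$ are of order exactly $n$. The constant $c$ given by our proof is very small, and we have not tried to optimise it.

### 4.3 The Baroni–Vicig distance

No polynomial bound holds if $d_\infty$ is replaced by $d_{\rm BV}$.

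**Example 1** Let $n=2m$, and let $\underline Q$ give mass $1/m$ to each of $m$ disjoint pairs $\{x_i,y_i\}$. Put $B=\{x_1,\dots,x_m\}$, and let $\underline P$ be the lower envelope of $\{P\in\mathcal M(\underline Q)\mid P(B)\ge1/m\}$.

If $A\ne B$, there is some $i$ with $x_i\notin A$ or $y_i\in A$. Then $\underline Q(A)$ is attained by a probability that puts the mass of that pair on $x_i$. Hence $\underline P$ and $\underline Q$ differ only on $B$, and $d_{\rm BV}(\underline P,\underline Q)=1/m$.

By Lemma 13 in the Appendix, a 2-monotone inner approximation satisfies $\underline R(A)=\sum_i\underline R(A\cap\{x_i,y_i\})$. In particular, $\sum_i\underline R(\{x_i\})\ge1/m$. Since $2^{n-2}$ events meet the $i$-th pair exactly in $\{x_i\}$, we obtain $d_{\rm BV}(\underline P,\underline R)\ge(2^{n-2}-1)/m$. ♦

## 5 Comparison with outer approximations

We now exchange the roles of the two transformations. Here the classes $\mathcal C_2$ and $\mathcal C_\infty$ behave very differently.

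**Proposition 7**

(i) *Every coherent lower probability satisfies $\delta_2^{ou}(\underline P)\le\delta_2^{in}(\underline P)$ and $\delta_\infty^{ou}(\underline P)\le2^{n-1}\delta_\infty(\underline P)$.*

(ii) *For every $n\ge4$ there is $\underline P\in\mathcal C_2$ such that*

$$\delta_\infty^{ou}(\underline P)\ge\left(\frac1n\binom n{\lfloor n/2\rfloor}-1\right)\delta_\infty^{in}(\underline P)>0.$$

For belief functions, therefore, requiring the approximation to be inner costs at most a linear factor, while requiring it to be outer may cost an exponential one.

## 6 Decision making with inner and outer approximations

Given a finite set $\mathcal D$ of gambles, $f\in\mathcal D$ is *$\Gamma$-maximin* under $\underline P$ if it maximises $\underline P(f)$, and it is *maximal* if $\underline P(g-f)\le0$ for all $g\in\mathcal D$ (Troffaes, 2007).

Proposition 1 controls these criteria when the approximation is inner. Its proof does not apply to other approximations, because Eq. (2) bounds the natural extension only from below. The inner approximations of Sect. 3 provide the missing upper bound.

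**Corollary 8** *Let $\underline P$ be coherent, let $\underline Q\in\mathcal C_2$, and put $\varepsilon=d_\infty(\underline P,\underline Q)$. Assume that $f$ and the elements of $\mathcal D$ take values in $[0,1]$.*

(i) *It holds that $-\varepsilon\le\underline P(f)-\underline Q(f)\le(8n-5)\varepsilon$.*

(ii) *If $\underline Q$ is an outer approximation, then $0\le\underline P(f)-\underline Q(f)\le4(n-1)\varepsilon$.*

(iii) *Let $\underline Q$ be an outer approximation and $g\in\mathcal D$. If $f$ is $\Gamma$-maximin under $\underline Q$, then $\underline P(f)\ge\underline P(g)-4(n-1)\varepsilon$. If $f$ is maximal under $\underline Q$, then $\underline P(g-f)\le8(n-1)\varepsilon$.*

Unlike in Proposition 1, the dependence on $n$ cannot be removed.

**Proposition 9** *Let $n=m(2^m+1)$ with $m\ge1$. There are a coherent lower probability $\underline P$, a belief function $\underline Q$, a number $\varepsilon>0$ and a gamble $0\le f\le1$ such that $\underline Q\le\underline P\le\underline Q+\varepsilon$ on events, while*

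$$\underline P(f)-\underline Q(f)\ge2^{m-1}\varepsilon\ge\frac n{3\log_2n}\,\varepsilon.$$

## 7 Concluding remarks

### 7.1 Summary

Table 1 collects our bounds on the worst-case ratios between the optimal errors. The upper bounds in its first two rows hold for every class $\mathcal C_k$, and their order is optimal in each of them.

**Table 1** Worst-case ratios on $n$ elements, for large $n$

| Ratio | $\mathcal C_2$ | $\mathcal C_\infty$ |
|---|---|---|
| Inner to outer | between $cn$ and $4(n-1)$ | between $(n-3)/4$ and $4(n-1)$ |
| Inner to unconstrained | between $cn$ and $8n-6$ | between $(n-3)/4$ and $8n-6$ |
| Outer to inner | at most $1$ | between $\frac1n\binom n{\lfloor n/2\rfloor}-1$ and $2^{n-1}$ |

These are relative guarantees. They ensure a small inner error when $\delta_k(\underline P)$ is small compared with $1/n$, and they do not say that every coherent lower probability has a good approximation.

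### 7.2 Future research

The best constants in Theorem 3 remain open. So do the logarithmic gap between Corollary 8 and Proposition 9, and the order of $\delta_k^{ou}/\delta_k^{in}$ for fixed finite $k\ge3$. It would also be useful to identify families of assessments for which the factor in Theorem 3 does not depend on $n$.

## Appendix A. Proofs

**Lemma 10** *Let $v$ be a game, $\Pi$ a partition of $\mathcal X$ and $\sigma$ an ordering of its blocks.*

(a) *It holds that $v^\sigma(\mathcal X)=v(\mathcal X)$. If $v$ is $k$-monotone, then so is $v^\sigma$, and $v^\sigma\ge v$.*

(b) *Assume that $v=g+a-b$, where $g(A)=\sum_{B\in\Pi}g(A\cap B)$ for all $A$, and $a,b$ are monotone games with $a(\mathcal X)=b(\mathcal X)=D$. Then $v^\sigma\le v+2D$.*

(c) *Assume that $v$ is 2-monotone, $v(\mathcal X)=1$, and $P\ge v$ is a probability measure. Then some convex combination $v_\Pi$ of at most $|\Pi|$ faces, determined by orderings of $\Pi$, agrees with $P$ on all unions of blocks.*

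**Proof** (a) The first claim is a telescoping sum. The map $A\mapsto(A\cap B_j)\cup L_{j-1}$ preserves unions and intersections, and constants cancel in the definition of $k$-monotonicity. Hence each summand of $v^\sigma$ is $k$-monotone. By 2-monotonicity, the $j$-th summand is at least $v(A\cap L_j)-v(A\cap L_{j-1})$, and these differences add up to $v(A)$.

(b) Taking faces is linear, and $g^\sigma=g$. The $j$-th summand of $a^\sigma(A)$ lies between $0$ and $a(L_j)-a(L_{j-1})$. Thus $a^\sigma$ takes values in $[0,D]$, as do $a$, $b$ and $b^\sigma$. It follows that $v^\sigma-v=(a^\sigma-a)-(b^\sigma-b)\le2D$.

(c) The restriction of $v$ to the unions of blocks is a 2-monotone game with player set $\Pi$. Its core, that is, the set of dominating additive games with the same total, contains the restriction of $P$. By Shapley (1971), this core is the convex hull of the marginal vectors $B_j\mapsto v(L_j)-v(L_{j-1})$. These are the restrictions of the faces $v^\sigma$. The core has dimension at most $|\Pi|-1$, so Carathéodory's theorem bounds the number of faces needed. □

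The next lemma is a weak form of known partition criteria (Fujishige, 1984; Miranda & Montes, 2023). We include the standard argument for completeness.

**Lemma 11** *Let $h$ be a submodular game on a finite set $B$ with $h(B)=0$, and let $\tau>0$. Assume that every partition $\{B_1,\dots,B_m\}$ of $B$ satisfies*

$$\sum_jh(B_j)\ge2(m-1)\tau\qquad\text{and}\qquad\sum_jh(B\setminus B_j)\ge2(m-1)\tau.$$

*Then there is an additive game $z$ on $B$ with $z(B)=0$ and $z(A)\le h(A)-\tau$ for all $A\ne\emptyset,B$.*

**Proof** Let $y$ be an additive game maximising $y(B)$ subject to $y(A)\le h(A)-2\tau$ for all $A\ne\emptyset$. Call a non-empty set *tight* if its constraint holds with equality. By maximality, every element belongs to a tight set. If two tight sets $A,A'$ intersect, then

$$y(A\cup A')\ge h(A)+h(A')-h(A\cap A')-2\tau\ge h(A\cup A')-2\tau,$$

so their union is tight. The maximal tight sets therefore form a partition $\{B_1,\dots,B_m\}$, and $y(B)=\sum_jh(B_j)-2m\tau\ge-2\tau$. The constraint for $B$ then gives $y(B)=-2\tau$.

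Apply the same argument to $A\mapsto h(B\setminus A)$. We obtain an additive $y'$ with $y'(B)=-2\tau$ and $y'(B\setminus A)\le h(A)-2\tau$ for all $A\ne B$. Equivalently, $-y'(A)\le h(A)$ for all $A\ne B$. Now take $z=(y-y')/2$. □

Let $s\ge0$ be a submodular game on $\mathcal X$ with $s(\mathcal X)=0$. For $B\subseteq\mathcal X$, define the reduced game

$$s_B(A)=\min\{s(E)\mid E\cap B=A\cap B\},\qquad A\subseteq\mathcal X.$$

It is non-negative, depends only on $A\cap B$, and vanishes at $\emptyset$, $B$ and $\mathcal X$. It is also submodular, as is seen by taking the union and the intersection of two minimisers. Note that $s_{\mathcal X}=s$.

**Lemma 12** *Let $\{B_1,\dots,B_m\}$ be a partition of $B$, and let $\gamma$ be either $\sum_js_B(B_j)$ or $\sum_js_B(B\setminus B_j)$. Then there are monotone games $a,b$ with $a(\mathcal X)=b(\mathcal X)=\gamma$ and*

$$s_B-\sum_js_{B_j}=a-b.$$

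**Proof** Consider the first value of $\gamma$. Write $h=s_B$ and define

$$a(A)=\sum_j\big[h(A\cap B_j)-s_{B_j}(A)\big],\qquad b(A)=\sum_jh(A\cap B_j)-h(A).$$

These games have the required difference and the required value at $\mathcal X$. We check that they are monotone.

Adding an element $x\in B_j\setminus A$ to $A$ changes $b$ by

$$\big[h((A\cap B_j)\cup\{x\})-h(A\cap B_j)\big]-\big[h(A\cup\{x\})-h(A)\big],$$

which is non-negative by submodularity. Adding an element outside $B$ has no effect. Next, the $j$-th summand of $a$ equals

$$\max_{O\subseteq\mathcal X\setminus B_j}\big[h(A\cap B_j)-h((A\cap B_j)\cup O)\big],$$

and each expression in brackets is non-decreasing in $A$, again by submodularity.

For the second value of $\gamma$, apply the first case to $s^*(A)=s(A^c)$, which satisfies $s^*_B(A)=s_B(A^c)$. If $a^*,b^*$ are the resulting games, take $a(A)=\gamma-b^*(A^c)$ and $b(A)=\gamma-a^*(A^c)$. □

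**Proof of Theorem 2** *Step 1: choice of a probability.* The set $\mathcal K=\{P\in\mathcal M(\underline P)\mid P\ge v\}$ is non-empty and compact. For $P\in\mathcal K$, list the $2^n$ numbers $P(A)-v(A)$ in non-decreasing order. The entries of this list are continuous in $P$. Maximising them successively, we find $P\in\mathcal K$ whose list is lexicographically largest. Put $s=P-v$. This game is non-negative and submodular, and $s(\mathcal X)=0$.

We say that $E$ *splits* $B$ if $\emptyset\ne E\cap B\ne B$. For $|B|\ge2$, let

$$t(B)=\min\{s(E)\mid E\text{ splits }B\},\qquad\tau(B)=\max\{\varepsilon,t(B)\}.$$

We claim that $B$ has a partition into $m_B\ge2$ blocks $B_j$ with

$$\gamma_B:=\min\Big\{\sum_js_B(B_j),\ \sum_js_B(B\setminus B_j)\Big\}\le2(m_B-1)\tau(B).\tag{3}$$

Otherwise, since there are finitely many partitions, Lemma 11 applies to $s_B$ with some $\tau>\tau(B)$. Extend the resulting $z$ by zero outside $B$, and put $P'=P-z$. If $E$ does not split $B$, then $P'(E)=P(E)$. If it does, then

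$$P'(E)-v(E)=s(E)-z(E\cap B)\ge s(E)-s_B(E)+\tau\ge\tau>\varepsilon.$$

Since $\underline P\le v+\varepsilon$, it follows that $P'$ dominates both $v$ and $\underline P$. In particular, $P'$ is non-negative and belongs to $\mathcal K$.

The slacks of the events splitting $B$ had minimum $t(B)$, and now they all exceed $t(B)$. The other slacks are unchanged. The list of $P'$ is therefore lexicographically larger than that of $P$. This contradiction proves (3).

*Step 2: a hierarchy of partitions.* Starting from $\mathcal X$, split every block with at least two elements by a partition satisfying (3), until only singletons remain. Let $\mathcal N$ be the family of blocks that are split. Splitting $B$ increases the number of blocks by $m_B-1$, so

$$\sum_{B\in\mathcal N}(m_B-1)=n-1.\tag{4}$$

If $B'\subseteq B$ and $|B'|\ge2$, every event splitting $B'$ also splits $B$, whence $\tau(B')\ge\tau(B)$. For $t\ge\varepsilon$ we may thus perform exactly those splits with $\tau(B)\le t$. Let $\Pi_t$ be the resulting partition. There are at most $n$ different partitions $\Pi_t$. Every block $B\in\Pi_t$ with $|B|\ge2$ has $\tau(B)>t$, and therefore

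$$s(A)\le t\ \Longrightarrow\ A\text{ is a union of blocks of }\Pi_t.\tag{5}$$

Adding the identities of Lemma 12 over the splits performed, we get

$$s-\sum_{B\in\Pi_t}s_B=a_t-b_t,\qquad a_t(\mathcal X)=b_t(\mathcal X)=D_t:=\sum_{B\in\mathcal N:\ \tau(B)\le t}\gamma_B,$$

where $a_t,b_t$ are monotone games. Hence $v=g+b_t-a_t$, where $g=P-\sum_{B\in\Pi_t}s_B$ satisfies the condition in Lemma 10(b).

For each of the partitions $\Pi_t$, fix a combination $v_{\Pi_t}$ as in Lemma 10(c). By Lemma 10 and (5),

$$v\le v_{\Pi_t}\le v+2D_t,\qquad\text{and}\qquad v_{\Pi_t}(A)=v(A)+s(A)\ \text{ if }s(A)\le t.\tag{6}$$

*Step 3: averaging.* Let $T\ge\varepsilon$ be a random variable with $\Pr(T\ge t)=\varepsilon/t$ for $t\ge\varepsilon$, and define $\underline R=\mathbb E[v_{\Pi_T}]$. This is a convex combination of at most $n^2$ faces of $v$. By (6), for every event $A$,

$$\underline R(A)-v(A)\ge s(A)\Pr(T\ge s(A))=\min\{s(A),\varepsilon\}\ge\underline P(A)-v(A).$$

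The last inequality uses $\underline P\le P$ and $\underline P\le v+\varepsilon$. On the other hand, (3), (4) and (6) give

$$\underline R(A)-v(A)\le2\,\mathbb E[D_T]=2\sum_{B\in\mathcal N}\gamma_B\frac\varepsilon{\tau(B)}\le4(n-1)\varepsilon.$$

Finally, if $v$ is $k$-monotone, then so is $\underline R$, by Lemma 10(a). Since $\underline R\ge\underline P\ge0$ and $\underline R(\mathcal X)=1$, it belongs to $\mathcal C_k$. □

**Proof of Theorem 3** We may assume that $\underline P\notin\mathcal C_k$.

Let $\underline Q\in\mathcal C_k$ be an outer approximation with error $\varepsilon=\delta_k^{ou}(\underline P)$. Theorem 2 applies with $v=\underline Q$, and gives $\underline R\in\mathcal C_k$ with $\underline P\le\underline R\le\underline P+4(n-1)\varepsilon$. This is the first inequality.

Now let $\underline Q\in\mathcal C_k$ have error $\varepsilon=\delta_k(\underline P)$, and fix $P\in\mathcal M(\underline P)$. Since $P\ge\underline Q-\varepsilon$ on events, the minimax theorem and Eq. (2) give

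$$\min_{Q\in\mathcal M(\underline Q)}\ \max_{0\le f\le1}\big(Q(f)-P(f)\big)=\max_{0\le f\le1}\big(\underline Q(f)-P(f)\big)\le\varepsilon.$$

Considering indicators of events and of their complements, we find $Q\in\mathcal M(\underline Q)$ with $|Q(A)-P(A)|\le\varepsilon$ for all $A$.

The game $v=\underline Q+P-Q$ is $k$-monotone, and satisfies $v(\mathcal X)=1$, $v\le P$ and $|v-\underline P|\le2\varepsilon$. Theorem 2, applied with $2\varepsilon$, gives $\underline R\in\mathcal C_k$ with

$$\underline P\le\underline R\le v+8(n-1)\varepsilon\le\underline P+(8n-6)\varepsilon.\qquad\square$$

**Proof of Proposition 4** Put $\varepsilon=1/\binom n2$, and let $\underline Q(A)=\varepsilon\binom{|A|}2$ be the belief function with equal masses on all pairs. Let $\underline P$ equal $\underline Q+\varepsilon$ on the events other than $\emptyset$ and $\mathcal X$, and $\underline Q$ on these two. As a function of $|A|$, $\underline P$ has non-negative second differences. Hence it is 2-monotone, and thus coherent. Moreover, $\delta_k^{ou}(\underline P)\le\varepsilon$ for all $k$.

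Let $\underline R\in\mathcal C_3$ be an inner approximation. Averaging over the permutations of $\mathcal X$ does not increase its error, so we may assume that $\underline R(A)-\underline Q(A)=g(|A|)$ for some function $g$. Then $g(0)=g(n)=0$ and $g(n-1)\ge\varepsilon$.

Applying 3-monotonicity to three events of the form $E\setminus\{x\}$, we see that the third differences of $g$ are non-negative. Every third divided difference of $g$ is a convex combination of those at consecutive nodes, so it is non-negative as well. At the nodes $0,j,n-1,n$, with $0<j<n-1$, this reads

$$\frac{g(j)}{j(n-1-j)(n-j)}\ge\frac{g(n-1)}{(n-1)(n-1-j)}.$$

For $j=\lfloor n/2\rfloor$ we obtain $g(j)\ge(n+1)\varepsilon/4$. Hence $d_\infty(\underline P,\underline R)\ge(n-3)\varepsilon/4>0$. □

**Proof of Lemma 5** Let $L$ be the largest integer such that $N=648\cdot4^L$ satisfies $100^N\le W$. For large $W$ we have $L\ge2$, and by maximality $W<100^{4N}$. Put $\Lambda=18e^{648}$.

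*Step 1: three almost symmetric variables with sum one.* Let $b_j=2^j-1$ and $Z=1-2^{-L}$. Choose $j\in\{1,\dots,L\}$ with probability $2^{-j}/Z$, and form the triple

$$(1,\,b_L,\,-b_L)\ \text{ if }j=1,\qquad(b_j,\,-b_{j-1},\,-b_{j-1})\ \text{ if }j\ge2.$$

Then permute its entries uniformly at random. The entries always add up to $1$. Their common distribution $\mu$ has therefore mean $1/3$, and it is given by

$$\mu(\pm b_j)=\frac{2^{-j}}{3Z}\quad(1\le j<L),\qquad\mu(-b_L)=\frac{1/2}{3Z},\qquad\mu(b_L)=\frac{1/2+2^{-L}}{3Z}.$$

Let $\nu(u)=(\mu(u)+\mu(-u))/2$. Then $|\mu/\nu-1|\le2^{-L}$ on their common support $\mathcal A$. Using also $3Z\ge9/4$, we obtain

$$\sum_{u\in\mathcal A}\frac{\mu(u)^2}{\nu(u)}\le1+4^{-L},\qquad\sum_{u\in\mathcal A}\sqrt{\mu(u)}\le\frac23\Big(2+2\sum_{j\ge1}2^{-j/2}\Big)\le5.\tag{7}$$

*Step 2: the sets.* Take a maximal family $\mathcal F\subseteq\{-1,1\}^N$ in which distinct vectors have inner product smaller than $N/2$. By Hoeffding's inequality, each vector excludes at most a fraction $e^{-N/8}$ of $\{-1,1\}^N$. Hence $K=|\mathcal F|\ge e^{N/8}\ge W^{1/148}$.

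For $x\in\mathcal A^N$, put $\nu^N(x)=\prod_i\nu(x_i)$. Let $U$ contain $\lfloor W\nu^N(x)\rfloor$ copies of each $x$, and complete it with further elements up to cardinality $W$. For $\alpha\in\mathcal F$, let $S_\alpha$ consist of the copies of the vectors $x$ with $\langle x,\alpha\rangle\ge N/6$.

*Step 3: the disjoint subsets.* Fix $\alpha\in\mathcal F$. Draw $N$ independent triples as in Step 1, and multiply the $i$-th one by $\alpha_i$. This gives three random vectors with $X^1+X^2+X^3=\alpha$. Each has the distribution $\mu_\alpha(x)=\prod_i\mu(\alpha_ix_i)$. Call $x$ *good* if

$$\langle x,\alpha\rangle\ge N/6,\qquad\mu_\alpha(x)\le\Lambda\nu^N(x),\qquad\mu_\alpha(x)\ge\Lambda/W.$$

If $X$ has distribution $\mu_\alpha$, each of these conditions fails with probability at most $1/18$:

- The variable $\langle X,\alpha\rangle$ has mean $N/3$ and variance at most $N4^L=N^2/648$. Apply Chebyshev's inequality.
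- By (7) and the symmetry of $\nu$, the mean of $\mu_\alpha(X)/\nu^N(X)$ is at most $(1+4^{-L})^N\le e^{648}$. Apply Markov's inequality.
- By (7), the third condition fails with probability at most $\sqrt{\Lambda/W}\sum_x\sqrt{\mu_\alpha(x)}\le\sqrt\Lambda\,2^{-N}\le1/18$.

Thus, with probability at least $1/2$, the three vectors are good. A good $x$ satisfies $W\nu^N(x)\ge1$, so it has at least $W\nu^N(x)/2$ copies in $U$. When the three vectors are good, choose a copy of each uniformly at random, and let $e$ be the set of chosen copies.

The set $e$ is non-empty, has at most three elements and is included in $S_\alpha$. It is not included in $S_\beta$ for $\beta\ne\alpha$, because

$$\langle X^1,\beta\rangle+\langle X^2,\beta\rangle+\langle X^3,\beta\rangle=\langle\alpha,\beta\rangle<N/2.$$

A given copy of a good vector $x$ is chosen with probability at most

$$\frac{3\mu_\alpha(x)}{W\nu^N(x)/2}\le\frac{6\Lambda}W.$$

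Take a maximal family of pairwise disjoint possible values of $e$, and let $r$ be its size. Its union has at most $3r$ elements and meets every possible value of $e$. Therefore $3r\cdot6\Lambda/W\ge1/2$, and the lemma holds with $c_0=1/(36\Lambda)$. □

**Lemma 13** *Let $\underline R\in\mathcal C_2$, and let $\{U_1,\dots,U_m\}$ be a partition of $\mathcal X$ with $\sum_i\underline R(U_i)\ge1$. Then $\underline R(A)=\sum_i\underline R(A\cap U_i)$ for every event $A$.*

**Proof** By superadditivity, $\underline R(U_i)+\underline R(U_i^c)=1$. By 2-monotonicity,

$$\underline R(A)+\underline R(U_i)\le\underline R(A\cap U_i)+\underline R(A\cup U_i),\qquad\underline R(A\cup U_i)+\underline R(U_i^c)\le\underline R(A\setminus U_i)+1.$$

Adding these inequalities gives $\underline R(A)\le\underline R(A\cap U_i)+\underline R(A\setminus U_i)$. The reverse inequality is superadditivity. Now iterate over $i$. □

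**Proof of Theorem 6** *The model.* Put $m=149$ and $W=\lfloor n/m\rfloor$, and apply Lemma 5. Index its sets by $\alpha\in\mathbb Z_K$, and let $e_{\alpha,1},\dots,e_{\alpha,r}$ be the disjoint subsets of $S_\alpha$, where $r=\lceil c_0W\rceil\le W$.

Partition $\mathcal X$ into $U_1,\dots,U_m$, each of which includes a copy of $U$. A superscript $i$ denotes the copy of a set in $U_i$. Let $\widehat S_\alpha=\bigcup_iS_\alpha^i$.

Let $\underline Q$ be the belief function with equal masses on the distinct sets of the form

$$e^i_{\alpha,\ell}\cup e^i_{\beta,\ell'},\qquad\alpha\ne\beta,$$

and call the common mass $3\varepsilon$. Then $\sum_i\underline Q(U_i)=1$. By Lemma 5, no focal set is included in any $\widehat S_\alpha$, so $\underline Q(\widehat S_\alpha)=0$.

Since $K^{m-1}\ge W\ge r$, we can choose distinct words $w(1),\dots,w(r)\in\mathbb Z_K^m$ with first coordinate $0$. For $1\le\ell\le r$ and $t\in\mathbb Z_K$, put

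$$B_{\ell,t}=\bigcup_{i=1}^me^i_{w_i(\ell)+t,\ \ell}.$$

The $rK$ words $w(\ell)+(t,\dots,t)$ are distinct. Consequently, the union of any two of these events includes a focal set. Define

$$\mathcal M=\{P\in\mathcal M(\underline Q)\mid P(B_{\ell,t})\ge\varepsilon\text{ for all }\ell,t\}.$$

*Proof of (i).* Let $P\in\mathcal M(\underline Q)\setminus\mathcal M$, so that $P(B)<\varepsilon$ for one of the events $B=B_{\ell,t}$. Each of the other events $B'$ of the family satisfies $P(B)+P(B')\ge3\varepsilon$, whence $P(B')>2\varepsilon$.

Represent $P$ as in (1). Choose a focal set $C$ that meets $B$ and an element $x\in B\cap C$, and let $P_x$ be the point mass at $x$. Replacing $P_C$ by $\frac23P_C+\frac13P_x$ gives

$$P'=P+\varepsilon(P_x-P_C)\in\mathcal M(\underline Q).$$

We have $P'(B)\ge P'(\{x\})\ge\varepsilon$. Moreover, $|P'(f)-P(f)|\le\varepsilon$ whenever $0\le f\le1$, and in particular $P'(B')>\varepsilon$ for the other events. Thus $P'\in\mathcal M$.

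It follows that $\mathcal M$ is non-empty. Its lower envelope $\underline P$ is coherent, has credal set $\mathcal M$, and satisfies (i).

*Proof of (ii).* Let $\underline R\in\mathcal C_2$ with $\underline R\ge\underline P$. Lemma 13 applies to the partition $\{U_1,\dots,U_m\}$. For fixed $i$ and $\ell$, the index $w_i(\ell)+t$ runs through $\mathbb Z_K$ as $t$ does. Using superadditivity in the last step, we get

$$Kr\varepsilon\le\sum_{\ell,t}\underline R(B_{\ell,t})=\sum_\alpha\sum_{i,\ell}\underline R(e^i_{\alpha,\ell})\le\sum_\alpha\underline R(\widehat S_\alpha).$$

Hence $\underline R(\widehat S_\alpha)\ge r\varepsilon$ for some $\alpha$, while $\underline P(\widehat S_\alpha)\le\varepsilon$ by (i). Therefore $d_\infty(\underline P,\underline R)\ge(r-1)\varepsilon$. For large $n$, this proves (ii) with $c=c_0/150$.

The last statement follows from $\delta_k^{in}(\underline P)\ge\delta_2^{in}(\underline P)$ and $\delta_k^{ou}(\underline P)\le\varepsilon$. □

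**Proof of Proposition 7** Given $\underline Q\in\mathcal C_2$ and $\varepsilon\ge0$, put $\underline Q_\varepsilon(A)=\max\{\underline Q(A)-\varepsilon,0\}$ for $A\ne\mathcal X$, and $\underline Q_\varepsilon(\mathcal X)=1$. A non-decreasing convex function of a 2-monotone lower probability is 2-monotone, and raising the value at $\mathcal X$ preserves this property. Hence $\underline Q_\varepsilon\in\mathcal C_2$.

(i) If $\underline Q\in\mathcal C_2$ is an inner approximation with error $\varepsilon$, then $\underline P-\varepsilon\le\underline Q_\varepsilon\le\underline P$. This proves the first inequality.

Next, let $\underline Q$ be a belief function with masses $m(C)$ and $d_\infty(\underline P,\underline Q)=\varepsilon$. Move the mass $\min\{m(C),\varepsilon\}$ from each $C\ne\mathcal X$ to $\mathcal X$. For $A\ne\mathcal X$, the resulting belief function $\underline R$ satisfies

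$$\underline P(A)-2^{n-1}\varepsilon\le\underline Q(A)-(2^{n-1}-1)\varepsilon\le\underline R(A)\le\underline Q_\varepsilon(A)\le\underline P(A).$$

(ii) Let $j=\lfloor n/2\rfloor$, and let $\underline Q$ give mass $\varepsilon=1/\binom nj$ to each event of cardinality $j$. Put $\underline P=\underline Q_\varepsilon$, so that $\delta_\infty^{in}(\underline P)\le\varepsilon$.

Since $\underline P$ vanishes on the events with at most $j$ elements, all the focal sets of a belief function $\underline R\le\underline P$ have at least $j+1$ elements. Thus

$$\sum_x\underline R(\mathcal X\setminus\{x\})\le n-j-1,\qquad\sum_x\underline P(\mathcal X\setminus\{x\})=n-j-n\varepsilon.$$

It follows that $d_\infty(\underline P,\underline R)\ge1/n-\varepsilon$, which is positive for $n\ge4$. □

**Proof of Corollary 8** (i) The lower bound follows from Eq. (2). By Theorem 3, there is $\underline R\in\mathcal C_2$ with $\underline P\le\underline R\le\underline Q+(8n-5)\varepsilon$ on events. Applying Eq. (2) to $\underline R$ and $\underline Q$ gives $\underline P(f)\le\underline R(f)\le\underline Q(f)+(8n-5)\varepsilon$.

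(ii) The lower bound holds because $\mathcal M(\underline P)\subseteq\mathcal M(\underline Q)$. For the upper bound, argue as in (i) with the model $\underline R\le\underline Q+4(n-1)\varepsilon$ given by Theorem 2.

(iii) In the first case, $\underline P(f)\ge\underline Q(f)\ge\underline Q(g)\ge\underline P(g)-4(n-1)\varepsilon$. In the second, apply (ii) to $(g-f+1)/2$. □

**Proof of Proposition 9** Let $\mathcal X$ be the disjoint union of the sets

$$U_i=\{h_i\}\cup\{x_{i,w}\mid w\in\{0,1\}^m\},\qquad i=1,\dots,m.$$

Let $\underline Q$ give mass $\varepsilon=1/(m2^m)$ to each pair $\{h_i,x_{i,w}\}$. By (1), the elements of $\mathcal M(\underline Q)$ are parametrised by the numbers $y_{i,w}=P(\{x_{i,w}\})/\varepsilon\in[0,1]$.

For $w\in\{0,1\}^m$, let $B_w$ be the event that meets $U_i$ in $\{x_{i,w}\}$ if $w_i=0$, and in $U_i\setminus\{x_{i,w}\}$ if $w_i=1$. Then

$$P(B_w)-\underline Q(B_w)=\varepsilon\sum_i|y_{i,w}-w_i|.$$

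Let $\mathcal M$ consist of the $P\in\mathcal M(\underline Q)$ with $P(B_w)\ge\underline Q(B_w)+\varepsilon$ for all $w$.

Given an event $A$, put $u_i=1$ if $h_i\in A$ and $u_i=0$ otherwise. The choice $y_{i,w}=u_i$ for all $i,w$ gives $P(A)=\underline Q(A)$, and satisfies all the new constraints except the one for $w=u$. Replacing $y_{1,u}$ by $1-u_1$ repairs this constraint, leaves the others unchanged, and changes $P(A)$ by at most $\varepsilon$. Hence $\mathcal M\ne\emptyset$, and its lower envelope $\underline P$ satisfies $\underline Q\le\underline P\le\underline Q+\varepsilon$ on events.

Finally, put $f(h_i)=1/2$ and $f(x_{i,w})=1-w_i$. Every $P\in\mathcal M=\mathcal M(\underline P)$ satisfies

$$P(f)-\underline Q(f)=\frac\varepsilon2\sum_w\sum_i|y_{i,w}-w_i|\ge2^{m-1}\varepsilon.$$

The last inequality in the statement follows from $n\le3m2^{m-1}$ and $m\le\log_2n$. □
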